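# A thermal Scrooge ensemble whose relative fluctuations survive noise and erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output probabilities of a Scrooge-random state have Porter–Thomas fluctuations. These are expected to vanish exponentially fast, in relative error, as qubits are discarded or depolarized. We construct two-dimensional Gibbs states, with constant temperature, extensive min-entropy and exponentially decaying correlations, for which they do not. Keep any fraction $\delta>0$ of the $n$ qubits and depolarize them with strength $0<\gamma<1$. For a finite-range Hamiltonian whose local parameters depend only on $\delta$, $\gamma$ and the desired accuracy, the probability of almost every bitstring retains approximately Porter–Thomas moments for most temperatures in a fixed window. Its relative variance is $\Omega(n^{-1/2})$ throughout the window. The Hamiltonian is engineered and is not translation invariant. The bitstrings in question have exponentially small total probability, so the example limits concentration in relative error, not in total variation distance. We also show that no such example exists in one dimension, at high temperature, or with commuting interactions.

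---

Ensembles of random pure states allow one to make predictions about chaotic quantum systems without solving them. When physical constraints fix the average state $\rho$, the natural candidate is the Scrooge ensemble $\mathcal S_\rho$ [2,3]. It has been proposed, and in several cases proved, to describe late-time dynamics, post-measurement states and shallow circuits [4–6].

McGinley and Schuster [1] identified a sharp contrast within this ensemble. The probability of a full bitstring fluctuates by as much as its mean. Once a region $B$ is traced out, however, relative fluctuations are exponentially small in $S^*_\infty(B)$, the least min-entropy that a measurement of the other qubits can leave in $B$. They argue that $S^*_\infty(B)$ is proportional to $|B|$ for typical backgrounds, since these have finite entropy density and weak correlations at long distances. Losing a logarithmic number of qubits would then remove the fluctuations. Their results on noise rest on the same quantity.

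One would like to replace this entropic hypothesis by a physical one, for instance that $\rho$ is the Gibbs state of a local Hamiltonian and has a finite correlation length. Here we show that this improvement is impossible in two dimensions. We give three results.

First, we construct Gibbs states for which the fluctuations survive the loss of any prescribed fraction of the qubits, together with noise of any prescribed strength below one (Theorem 1). A single Hamiltonian handles every choice of the lost qubits. In place of a volume law, it has $S^*_\infty(B)\le\frac12\ln n+O(1)$ throughout a fixed window of temperatures, and $S^*_\infty(B)$ close to zero on average over the window.

Second, we sharpen the example in two ways. For regions made of whole lattice sites that avoid one corner, $S^*_\infty(B)$ is exponentially small throughout the window (Theorem 2). In a variant of the model, at a suitable temperature, the unweighted histogram of rescaled noisy probabilities of a *single* random state has nearly Porter–Thomas moments (Corollary 1).

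Finally, we show that the example needs more than one dimension, noncommuting terms, a temperature below a threshold, and an extensive number of retained qubits (Theorem 3).

*Background.*—All logarithms are natural. We write $S_\infty(\rho)=-\ln\|\rho\|$ and $S_2(\rho)=-\ln\operatorname{tr}\rho^2$. Divide the $n$ qubits into a retained set $A$ and its complement $B$. The entropy introduced in Ref. [1] is

$$S^*_\infty(B)=\min_{|y\rangle_A}S_\infty(\rho^B_y),\qquad \rho^B_y=\frac{\langle y|\rho|y\rangle}{\operatorname{tr}\langle y|\rho|y\rangle}.$$

Apply the channel $\sigma\mapsto(1-\gamma)\sigma+\gamma I/2$ to each qubit of $A$, and measure $A$ in the computational basis. In a state $\psi$, the outcome $x$ has probability $2^{-|A|}\langle\psi|M_x|\psi\rangle$, where

$$M_x=\bigotimes_{i\in A}\big[I+(1-\gamma)(-1)^{x_i}Z_i\big]\otimes I_B .$$

We study the rescaled probability $R_x$, whose mean is one, through an associated density matrix $\omega_x$:

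$$R_x=\frac{\langle\psi|M_x|\psi\rangle}{\operatorname{tr}\rho M_x},\qquad \omega_x=\frac{\sqrt\rho\,M_x\sqrt\rho}{\operatorname{tr}\rho M_x}.$$

Theorem 1 of Ref. [1] states that, for $k\le e^{S_\infty(\rho)/3}/2$, the $k$th moment of $\mathcal S_\rho$ equals $\rho^{\otimes k}\sum_{\pi\in S_k}\pi$ up to relative error $O(k^2e^{-S_\infty(\rho)/2})$ in the semidefinite order. (See Refs. [5,7] for related approximations.) Up to this error,

$$\mathbb E_\psi\prod_{i=1}^kR_{x_i}\approx\sum_{\pi\in S_k}\ \prod_{\text{cycles }(i_1\cdots i_l)}\operatorname{tr}\big(\omega_{x_{i_1}}\cdots\omega_{x_{i_l}}\big).\tag{1}$$

In particular, $\operatorname{Var}R_x=e^{-S_2(\omega_x)}+O(e^{-S_\infty(\rho)/2})$. Since $\operatorname{tr}\omega^l\ge\|\omega\|^l\ge(\operatorname{tr}\omega^2)^l$, Eq. (1) also gives, up to the same relative error,

$$k!\,e^{-kS_2(\omega_x)}\le\mathbb E_\psi R_x^k\le k!.\tag{2}$$

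The Porter–Thomas moments $k!$ therefore appear when $\omega_x$ is nearly pure. Moreover, $\omega_x$ is a mixture of states with the same nonzero spectra as the $\rho^B_y$, so

$$S^*_\infty(B)\le S_\infty(\omega_x)\le S_2(\omega_x).\tag{3}$$

*Fluctuations that survive noise and erasure.*—Our system is a square lattice of $N=4^m$ sites, $m\ge1$, with $r$ qubits per site, so that $n=rN$. The Hamiltonian $H$ is given in Eq. (5) below and depends only on $r$ and $N$. Each of its terms has norm at most one and acts on a site and at most three neighbors. We take $\rho\propto e^{-\beta H}$ with $\beta$ in the window $[r^2,2r^2]$, and write $\mathbb E_\beta$ for the uniform average over this window.

**Theorem 1.** *Fix $\delta\in(0,1]$ and $\gamma\in(0,1)$. The following hold for every sufficiently large $r$, depending only on $\delta$ and $\gamma$, and every $N=4^m$.*

*(a) Throughout the window, $S_\infty(\rho)\ge N/2$, and correlations in $\rho$ decay exponentially with distance, uniformly in $N$.*

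*(b) Let $A$ be any set of at least $\delta n$ qubits. For all but a fraction $e^{-N}$ of the strings $x\in\{0,1\}^A$,*

$$\max_\beta S_2(\omega_x)\le\ln\big(6r\sqrt N\big),\qquad \mathbb E_\beta\,S_2(\omega_x)\le\frac2r+3e^{-N}.$$

By Eq. (3), the same bounds hold for $S^*_\infty(B)$ whenever $|B|\le(1-\delta)n$. The first bound gives $\operatorname{Var}R_x=\Omega(n^{-1/2})$, where the heuristic above predicts $e^{-\Omega(n)}$. The second, with Eq. (2) and Markov's inequality, brings any fixed number of moments arbitrarily close to their Porter–Thomas values on most of the window, once $r$ and $N$ are large. The exceptional temperatures may depend on $N$, $A$ and $x$.

Strings are counted uniformly in part (b). Those for which we prove the bounds have total Born probability at most $2e^{-N/2}$. The example thus rules out a general concentration theorem in *relative* error, the notion used in Ref. [1], and is compatible with concentration in total variation distance.

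The theorem also has a consequence for monitored systems. The state $\omega_x$ has the same spectrum as $\sqrt{M_x}\rho\sqrt{M_x}/\operatorname{tr}\rho M_x$, the state left by weak $Z$ measurements on $A$. One round of weak measurements with uniformly random, or forced, outcomes [8] therefore removes essentially all of the extensive Rényi-2 entropy of this thermal state.

Without noise, a particular outcome gives a sharper statement, with no average over temperature.

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $r$ be sufficiently large in terms of $\delta$. Let $A$ consist of at least $\delta N$ whole sites, including the corner $(0,0)$. There is a bitstring $y$ such that $\|\rho^B_y\|\ge1-e^{-N}$ throughout the window.*

These results concern fluctuations from one state to another. Porter–Thomas statistics are also discussed for a single state, as a histogram over bitstrings. The moments of that histogram are $\mu_l(\psi)=2^{-n}\sum_xR_x^l$, where now all qubits are measured.

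**Corollary 1.** *Fix $\gamma\in(0,1)$, $k\ge1$ and $\eta>0$. There is a variant of the model, with a constant number of qubits per site and satisfying Theorem 1(a), with the following property. For every large $N=4^m$, some $\beta$ in its window gives $\mathbb E_{\psi\sim\mathcal S_\rho}(\mu_l(\psi)-l!)^2\le\eta$ for all $l\le k$.*

*The construction.*—Each site carries a clock with levels $0,\dots,4$, and lowers its energy by reaching level 4. The sites are joined in a spanning tree, and a local rule keeps neighboring clocks in step. There are three ingredients.

1. Whatever the initial configuration, one clock can run from 0 to 4 only if the *entire lattice* passes through the single configuration in which every clock reads 1.
2. This passage can occur in constant imaginary time, with amplitude $r^{-O(N)}$.
3. Level 0 is spread over nearly all bitstrings of a site, while the other clock levels are single bitstrings. A random noisy outcome favors level 0 by a total factor $e^{\Omega(rN)}$, which outweighs the cost of the passage.

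As a result, $\omega_x$ is dominated by imaginary-time histories through one configuration. Such histories remember only when they passed through it, and a convexity argument bounds the entropy of that one variable.

The second ingredient is due to Bouch [9], who found planar trees that can be grown in $N!/C^N$ orders. Pettinari [10] recently used such trees for a counterexample to weak Gibbsianity. Our clock rule is a reversible analogue of snap-stabilizing broadcast and feedback in distributed computing [11].

Two other works are close in spirit. De Roeck, Maes, Netočný and Schütz [12] proved locality of conditional output distributions in several regimes and found a ground state where it fails. Kuwahara [13] obtained Rényi volume laws from exponentially small components of gapped ground states. We know of no earlier short-range Gibbs state at constant temperature that loses its extensive entropy under a noisy measurement of an arbitrary small fraction of its qubits.

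*Constraints on such examples.*—The last theorem identifies settings where the expectation of Ref. [1] is correct.

**Theorem 3.** *(a) Suppose that $P\rho P\preceq\Lambda\rho$ for every single-qubit Pauli operator $P$, and let $c=1/(1+\Lambda^{3/2})$. For every bipartition and every $x$,*

$$S^*_\infty(B)\ge c|B|,\qquad S_2(\omega_x)\ge c\big(|B|+\gamma|A|/2\big).$$

*(b) Suppose that $\rho\propto e^{-\beta H}$, where the terms of $H$ acting on any one qubit have total norm at most $J$. Then $S^*_\infty(B)\ge S_\infty(\rho)-(\ln2+2\beta J)|A|$.*

For a Gibbs state one may take $\Lambda=\max_P\|e^{\beta H/2}Pe^{-\beta H/2}\|^2$. For bounded finite-range interactions and fixed $\beta$, this is bounded independently of $n$ if the terms commute, if the lattice is one-dimensional [14], or if $\beta$ is below a constant threshold [15]. Part (b) shows that the behavior in Theorem 1 cannot occur with $|A|=o(n)$ at fixed $\beta J$.

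*Outlook.*—Locality, thermal equilibrium, extensive entropy and clustering do not suffice for local concentration of the Scrooge ensemble in relative error. Can the same failure occur in a translation-invariant model, or in a familiar one such as the two-dimensional transverse-field Ising model? Are there temperatures at which the variance in Theorem 1 really falls to order $n^{-1/2}$? Our arguments leave both questions open.

---

# Supplementary Material

Throughout, "$r$ large" means larger than a constant that is independent of $N$, $A$, $x$ and $\beta$.

## I. A Gibbs state with a global bottleneck

In this section we define the model, establish its two combinatorial properties, and prove Theorem 1(a).

### A. The spanning tree

The sites are the pairs $(i,j)$ with $0\le i,j<2^m$, and the root is $o=(0,0)$. Let $\nu(i)$ be the exponent of the largest power of two dividing $i$, with $\nu(0)=\infty$. The parent of $(i,j)\ne o$ is $(i-1,j)$ if $\nu(i)\le\nu(j)$, and $(i,j-1)$ otherwise. This defines a spanning tree of degree at most three. It has the property found by Bouch [9].

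**Lemma 1.** *At least $N!/64^N$ orderings of the sites place every parent before its children.*

*Proof of Lemma 1.*—By the hook formula for trees [16], the number of such orderings is $N!/\prod_vn_v$, where $n_v$ is the size of the subtree rooted at $v$. For $v=(i,j)$, set $\ell(v)=\min\{m,\max(\nu(i),\nu(j))\}$.

A step to the parent keeps a coordinate of largest valuation fixed, so it cannot decrease $\ell$. If $\ell(v)<m$, the subtree of $v$ therefore avoids all rows and columns whose index is divisible by $2^{\ell(v)+1}$. It is connected, so $n_v\le4^{\ell(v)+1}$. This bound is trivial when $\ell(v)=m$.

At most $2N2^{-a}$ sites have $\ell\ge a$. Hence $\sum_v(\ell(v)+1)\le3N$ and $\prod_vn_v\le64^N$. ∎

### B. The Hamiltonian

On each site, let $|e_1\rangle,\dots,|e_5\rangle$ be five distinct computational basis states. Let $|e_0\rangle$ be the uniform superposition of the other $2^r-5$. Complete these to an orthonormal basis $\{|e_a\rangle\}$, and call $a$ the *level*. A *configuration* $z$ assigns a level to each site, and $|z\rangle$ is the corresponding product state. We write $\mathbf a$ for the configuration with all levels equal to $a$.

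A tree edge is *legal* if its pair of levels (parent, child) is one of

$$(0,0),\ (0,1),\ (1,1),\ (2,1),\ (2,2),\ (2,3),\ (3,3),\ (4,3),\ (4,4).\tag{4}$$

A *move* at $v$ changes the level of $v$ by $\pm1$. It is allowed when all tree edges at $v$ are legal both before and after the change. Let $T_v$ be the adjacency matrix of the allowed moves at $v$. With the neighbors' levels fixed, it is the adjacency matrix of a subgraph of a path, so $\|T_v\|\le2$. Put $T=\sum_vT_v$ and define

$$H=H_0-\epsilon T,\qquad H_0=\sum_v\big(I-|e_4\rangle\langle e_4|-|e_5\rangle\langle e_5|\big)_v,\qquad\epsilon=r^{-3}.\tag{5}$$

Level 5 never moves and serves only to supply entropy. We write $G=e^{-\beta H}$. In the window,

$$\beta\epsilon\|T\|\le4N/r\le N.\tag{6}$$

The moves divide the configurations into connected components, whose spans are invariant under $H$. The set of illegal edges is the same throughout a component, and the endpoints of these edges never move.

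Let $\mathcal L$ be the set of configurations with no illegal edge, and let $\mathcal L_0\subset\mathcal L$ contain those with the root at level 0. The list (4) gives three facts:

- Configurations in $\mathcal L_0$ use only levels 0 and 1.
- Configurations in $\mathcal L\setminus\mathcal L_0$ use only levels 1 to 4.
- The only configuration in $\mathcal L$ with the root at level 1 is $\mathbf1$.

Exactly one move therefore leaves $\mathcal L_0$. It joins $\mathbf1$ to the configuration $b$ that has the root at 0 and all other sites at 1.

The next lemma shows that one illegal edge, anywhere, stops every clock from completing its run.

**Lemma 2.** *Let $\mathcal C$ be a component outside $\mathcal L$, and let $\operatorname{Ran}(v)$ be the set of levels taken by $v$ in $\mathcal C$.*

*(i) No $\operatorname{Ran}(v)$ contains both 0 and 4.*

*(ii) If $1\in\operatorname{Ran}(o)$, no $\operatorname{Ran}(v)$ contains both 1 and 4.*

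*Proof of Lemma 2.*—Each $\operatorname{Ran}(v)$ is an interval, and each step within it is made by some move in $\mathcal C$.

By (4), the steps $0\leftrightarrow1$, $2\leftrightarrow3$ and $3\leftrightarrow4$ of a child require its parent to be at 0, 2 and 4, respectively. So each of the properties $\{0,4\}\subseteq\operatorname{Ran}(v)$ and $\{2,4\}\subseteq\operatorname{Ran}(v)$ passes from child to parent. If (i) or (ii) fails, it follows that $\{1,3\}\subseteq\operatorname{Ran}(o)$.

The steps $1\leftrightarrow2$ and $2\leftrightarrow3$ of a parent require all its children to be at 1 and at 3, respectively. So the property $\{1,3\}\subseteq\operatorname{Ran}(v)$ passes from parent to child. Every site then moves in $\mathcal C$, which contradicts the presence of an illegal edge. ∎

**Lemma 3.** *Let $\zeta=(\epsilon/64e)^8$. For $\beta\ge8$, both $\langle\mathbf0|G|\mathbf0\rangle$ and $\langle\mathbf1|G|\mathbf1\rangle$ are at least $\zeta^N$.*

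*Proof of Lemma 3.*—For $a\in\{0,1,2,3\}$, raise the sites from $a$ to $a+1$ one at a time. All edges stay legal if parents go first when $a$ is odd, and children go first when $a$ is even. Lemma 1 gives $\langle\mathbf{a+1}|T^N|\mathbf a\rangle\ge N!/64^N$.

In the configuration basis, $N-H$ is entrywise at least $\epsilon T$. Thus $e^{-tH}$ has nonnegative entries for $t\ge0$, and

$$\langle\mathbf{a+1}|e^{-H}|\mathbf a\rangle\ge e^{-N}\frac{\epsilon^N}{N!}\langle\mathbf{a+1}|T^N|\mathbf a\rangle\ge\Big(\frac{\epsilon}{64e}\Big)^N.$$

Also $\langle\mathbf4|e^{-tH}|\mathbf4\rangle\ge1$ by Jensen's inequality, since $\langle\mathbf4|H|\mathbf4\rangle=0$. Now go from $\mathbf0$ or $\mathbf1$ to $\mathbf4$ in unit time steps, wait there, and return. This uses at most eight unit steps. ∎

### C. Proof of Theorem 1(a): Entropy and clustering

The $2^N$ configurations in $\{4,5\}^N$ have zero mean energy, so $\operatorname{tr}G\ge2^N$ by Jensen's inequality. Equation (6) gives $\|G\|\le e^{4N/r}$. Hence $S_\infty(\rho)\ge N(\ln2-4/r)\ge N/2$ for $r$ large.

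Clustering follows from a standard polymer expansion, because $\beta\epsilon\le2/r$ is small. Let $O_X,O_Y$ have norm at most one and act on sets of sites $X,Y$ at distance $d>0$. Their connected correlation is $\partial_s\partial_t\ln\Xi$ at $s=t=0$, where

$$\Xi=\operatorname{tr}\big[(I+sO_X)(I+tO_Y)G\big]\big/\operatorname{tr}e^{-\beta H_0}.$$

Expand $G$ in a Dyson series in the terms $\epsilon T_v$, and regard $sO_X$ and $tO_Y$ as two more terms. Let $X_a$ be the support of term $a$. Group the contributions by the set $\Gamma$ of distinct terms that occur.

Since $e^{-\beta H_0}$ is a tensor product, the weight $w(\Gamma)$ factorizes over the components of $\Gamma$ under overlap of supports. These connected sets are the polymers. Hölder's inequality gives $|w(\Gamma)|\le\prod_{a\in\Gamma}w_a$, where $w_a$ equals $e^{2\beta\epsilon}-1$, $|s|$ or $|t|$.

For $r$ large, $|s|\le e^{-2|X|-3}$ and $|t|\le e^{-2|Y|-3}$, every site $v$ satisfies $\sum_{a:v\in X_a}w_ae^{2|X_a|+1}\le1$. It follows that

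$$\sum_{\text{polymers }\Gamma:\ v\in\operatorname{supp}\Gamma}\ \prod_{a\in\Gamma}w_ae^{|X_a|+1}\le1.$$

To see this, induct on the largest size of polymer allowed, and delete a term $a$ containing $v$. Each site of $X_a$ meets at most one remaining component, so these components contribute at most $2^{|X_a|}$.

This is the Kotecký–Preiss condition [17] with size function $|\operatorname{supp}\Gamma|$ and decay function $|\Gamma|$. Their theorem expands $\ln\Xi$ over clusters of polymers. It bounds by $|X|$ the absolute sum over clusters meeting $X$, even with a factor $e^{|\Gamma|}$ inserted for each polymer of the cluster.

A cluster that depends on both $s$ and $t$ contains at least $d/2$ terms. By Cauchy's estimate, the connected correlation is at most $|X|e^{2|X|+2|Y|+6}e^{-d/2}$. ∎

## II. Fluctuations of noisy marginals

In this section we prove Theorem 1(b). We first isolate the part of $\omega_x$ that passes through the bottleneck, and then bound its entropy.

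### A. Reduction to the bottleneck

Write $M=M_x=\bigotimes_vM_v$ and $M(z)=\langle z|M|z\rangle$. The states $|e_0\rangle,\dots,|e_4\rangle$ have disjoint supports in the computational basis. The compression of $M$ to the span of $\mathcal L$ is therefore diagonal in the configuration basis.

Let $P_{\mathcal L}$ project onto that span. Let $\Pi$ project onto the eigenvectors of $H$ within it that have energy at most $N/4$. Define

$$W=\sum_{z\in\mathcal L_0}M(z)\,\Pi G^{1/2}|z\rangle\langle z|G^{1/2}\Pi,\qquad\text{so that}\quad0\preceq W\preceq\Pi G^{1/2}MG^{1/2}\Pi.\tag{7}$$

**Lemma 4.** *Let $r$ be large and $|A|\ge\delta n$. For all but a fraction $e^{-N}$ of the strings $x$, we have $\operatorname{tr}W\ge(1-e^{-N})\operatorname{tr}MG$ throughout the window.*

*Proof of Lemma 4.*—We begin with a lower bound on $\operatorname{tr}MG$. Since $\operatorname{tr}M_v=2^r$ and $\|M_v\|\le(2-\gamma)^r$,

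$$\langle e_0|M_v|e_0\rangle\ge1-5(1-\gamma/2)^r\ge\tfrac12$$

for $r$ large. Thus $M(\mathbf0)\ge2^{-N}$, and Lemma 3 gives

$$\operatorname{tr}MG\ge\operatorname{tr}MGP_{\mathcal L}=\sum_{z\in\mathcal L}M(z)\langle z|G|z\rangle\ge(\zeta/2)^N.\tag{8}$$

The weight missing from $W$ is

$$\operatorname{tr}MG-\operatorname{tr}W=\operatorname{tr}MG(I-P_{\mathcal L})+\operatorname{tr}MG(P_{\mathcal L}-\Pi)+\sum_{z\in\mathcal L\setminus\mathcal L_0}M(z)\langle z|G\Pi|z\rangle.\tag{9}$$

Let $Q=\bigotimes_vQ_v$, where $Q_v$ equals 1 on levels 1 to 5 and $e^{-r^2/4}$ on all other levels. We claim that each term of (9) is at most $e^N\operatorname{tr}MQ$.

For the first term, take a component $\mathcal C$ outside $\mathcal L$. Let $U$ be the set of sites that take a level outside $\{1,\dots,5\}$ somewhere in $\mathcal C$. Such a site is either frozen at a level above 5, or takes level 0 and so never reaches 4, by Lemma 2(i). On the span of $\mathcal C$ we thus have $H_0\succeq|U|$, and (6) gives $G\preceq e^{N-\beta|U|}\preceq e^NQ$ there. Summing over components gives $G(I-P_{\mathcal L})\preceq e^NQ$.

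For the second term, $G(P_{\mathcal L}-\Pi)\preceq e^{-\beta N/4}I\preceq Q$. For the third, $\|G\|\le e^N$, and $Q=1$ on $\mathcal L\setminus\mathcal L_0$. This proves the claim.

It remains to bound $\operatorname{tr}MQ$ for uniformly random $x$. Let $A_v$ be the set of qubits of $A$ on site $v$, and put

$$\kappa=\tfrac12\big(\sqrt\gamma+\sqrt{2-\gamma}\big)\in(2^{-1/2},1).$$

For $1\le a\le5$, the state $|e_a\rangle$ is a bitstring, so $\mathbb E_x\langle e_a|M_v|e_a\rangle^{1/2}=\kappa^{|A_v|}$. By subadditivity of the square root, for $r\ge6$,

$$\mathbb E_x(\operatorname{tr}M_vQ_v)^{1/2}\le5\kappa^{|A_v|}+2^{r/2}e^{-r^2/8}\le6\kappa^{|A_v|}.$$

Different sites are independent. By Markov's inequality, all but a fraction $e^{-N}$ of the strings satisfy

$$\operatorname{tr}MQ\le(6e)^{2N}\kappa^{2\delta rN}.$$

Call these strings *good*. This condition does not involve $\beta$. For a good string, (8) and (9) give

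$$1-\frac{\operatorname{tr}W}{\operatorname{tr}MG}\le3\big[2e(6e)^2\zeta^{-1}\kappa^{2\delta r}\big]^N.$$

Since $\zeta^{-1}$ is polynomial in $r$, the right side is at most $e^{-N}$ for $r$ large. ∎

### B. Entropy of the bottleneck

**Lemma 5.** *For $r$ large and every $x$, the state $\widehat W=W/\operatorname{tr}W$, when defined, satisfies*

$$\max_\beta S_2(\widehat W)\le\ln\big(2er\sqrt N\big),\qquad\mathbb E_\beta\,S_2(\widehat W)\le2/r.$$

*Proof of Lemma 5.*—Choose a real orthonormal eigenbasis $\{u\}$ of $H$ in the range of $\Pi$. Its energies $E_u$ lie in $[-N/4,N/4]$. Put $\theta_u=-\ln(1-E_u/N)\in[-1,1]$.

*Eigenvectors behind the bottleneck.* On $\mathcal L_0$ we have $H_0=N$, and the only exit is the move from $b$ to $\mathbf1$. Let $T_0$ and $u_0$ be the restrictions of $T$ and $u$ to $\mathcal L_0$. The eigenvalue equation there reads

$$(N-E_u-\epsilon T_0)\,u_0=\epsilon\,u(\mathbf1)\,|b\rangle.$$

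Its solution is $u(z)=u(\mathbf1)f_z(\theta_u)$ for $z\in\mathcal L_0$, where

$$f_z(\theta)=\sum_{l\ge1}\Big(\frac{\epsilon e^\theta}{N}\Big)^l\langle z|T_0^{\,l-1}|b\rangle.$$

For $\theta\le2$ and $r$ large, $\|\epsilon e^\theta T_0/N\|\le1/2$. The series then converges, and $\sum_zf_z(\theta)^2\le1$. Consequently,

$$\langle u|W|u'\rangle=e^{-\beta(E_u+E_{u'})/2}u(\mathbf1)u'(\mathbf1)K(\theta_u,\theta_{u'}),\qquad K(\theta,\theta')=\sum_{z\in\mathcal L_0}M(z)f_z(\theta)f_z(\theta').\tag{10}$$

*Convexity.* Each $f_z$ is a series in $e^\theta$ with nonnegative coefficients. Hence $F(\theta)=\ln K(\theta,\theta)$ is increasing and convex. With $\bar\theta=(\theta+\theta')/2$, Cauchy–Schwarz gives $f_z(\theta)f_z(\theta')\ge f_z(\bar\theta)^2$, and so

$$K(\theta,\theta')\ge e^{F(\bar\theta)}.\tag{11}$$

For $\theta\le2$ we have $F(\theta)\le\ln\|M\|\le rN\ln2$. For a lower bound, lower the sites of $\mathbf1$ to level 0, parents first. The first move leads to $b$ and the others stay in $\mathcal L_0$. Lemma 1 then gives $f_{\mathbf0}(\theta)\ge(\epsilon/64e^2)^N$ for $\theta\ge-1$. As $M(\mathbf0)\ge2^{-N}$, we obtain $F(\theta)\ge-O(N\ln r)$. For $r$ large and $|\theta|\le1$, convexity now yields

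$$0\le F'(\theta)\le F(\theta+1)-F(\theta)\le rN.$$

Define $\tau_u=F'(\theta_u)/N\in[0,r]$. It is a nondecreasing function of $E_u$ and does not depend on $\beta$. Using convexity again, and $d\theta/dE\le2/N$,

$$F(\theta_u)+F(\theta_{u'})-2F(\bar\theta)\le\tfrac12(\theta_u-\theta_{u'})\big(F'(\theta_u)-F'(\theta_{u'})\big)\le(E_u-E_{u'})(\tau_u-\tau_{u'}).\tag{12}$$

The diagonal of $\widehat W$ is the probability distribution $q_\beta(u)\propto e^{-\beta E_u}u(\mathbf1)^2e^{F(\theta_u)}$. For independent samples $u,u'$ from it, Eqs. (10)–(12) give

$$\operatorname{tr}\widehat W^2=\mathbb E_{u,u'}\frac{K(\theta_u,\theta_{u'})^2}{e^{F(\theta_u)+F(\theta_{u'})}}\ge\mathbb E_{u,u'}\,e^{-(E_u-E_{u'})(\tau_u-\tau_{u'})}.\tag{13}$$

*The average bound.* Jensen's inequality applied to (13) gives

$$S_2(\widehat W)\le2\operatorname{Cov}_{q_\beta}(E,\tau)=-2\frac{d}{d\beta}\mathbb E_{q_\beta}\tau.$$

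Since $0\le\tau\le r$, the integral over the window is at most $2r$. The window has length $r^2$, so the average is at most $2/r$.

*The uniform bound.* Sort the eigenvectors into bins according to the pair $(\lfloor E_u/\sqrt N\rfloor,\lfloor\tau_u\sqrt N\rfloor)$. Both entries are nondecreasing in $E_u$. The number of occupied bins is therefore at most

$$(\sqrt N/2+2)+(r\sqrt N+1)\le2r\sqrt N.$$

Two independent samples share a bin with probability at least $1/(2r\sqrt N)$. When they do, the exponent in (13) is at least $-1$. ∎

### C. Proof of Theorem 1(b)

By (7), $\|G^{1/2}MG^{1/2}\|_2\ge\|W\|_2$. For a good string, Lemma 4 therefore gives

$$S_2(\omega_x)\le S_2(\widehat W)-2\ln(1-e^{-N})\le S_2(\widehat W)+3e^{-N}.$$

Both bounds follow from Lemma 5, since $2e\cdot e^{3e^{-N}}<6$ for $N\ge4$. ∎

We also verify the statement in the main text about Born probability. Since $\mathbb E_xM_x=I$, Lemma 4 and Eq. (10) bound the total probability of the good strings by

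$$\frac{2\,\mathbb E_x\operatorname{tr}W}{\operatorname{tr}G}\le2\|\rho\|\sum_uu(\mathbf1)^2\sum_zf_z(\theta_u)^2\le2e^{-N/2}.$$

## III. Pure conditional states and single-instance histograms

### A. Proof of Theorem 2

Let $y$ put every site of $A$ in the bitstring $|e_1\rangle$. In the configuration basis, the diagonal entries of $\rho^B_y$ are proportional to $\langle z|G|z\rangle$, where $z$ has level 1 throughout $A$. The configuration $z=\mathbf1$ contributes at least $\zeta^N$, by Lemma 3.

Every other such $z$ has the root at level 1, and so lies outside $\mathcal L$. By Lemma 2(ii), no site of $A$ reaches level 4 in the component of $z$. Hence $H_0\succeq\delta N$ on that component, and (6) gives $\langle z|G|z\rangle\le e^{N-\beta\delta N}$. Together, these configurations contribute at most

$$\big(2^re^{1-\delta r^2}\big)^N\le e^{-N}\zeta^N$$

for $r$ large. One diagonal entry of $\rho^B_y$ is therefore at least $1-e^{-N}$. ∎

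### B. Proof of Corollary 1

Add $j$ qubits to each site, and call their computational basis value the *color* of the site. The Hamiltonian $H_0$ ignores colors, and moves preserve them. An edge is now legal only if it satisfies (4) and its endpoints have equal colors. The legal set splits into $2^j$ copies $\mathcal L^c$ of $\mathcal L$, one for each color $c$. The proofs of Lemma 2 and Theorem 1(a) are unchanged.

Split an outcome as $x=(x',x'')$, where $x''$ is the outcome on the color qubits. On $\mathcal L^c$ we have $M_x=w_cM_{x'}$, with

$$w_c=\prod_{i=1}^j(2-\gamma)^{a_i}\gamma^{N-a_i}\ge\gamma^{jN}.$$

Here $a_i$ counts the sites at which the $i$th color bit of $x''$ equals $c_i$.

Repeat the proof of Lemma 4 with $Q\otimes I$ in place of $Q$. The upper bound grows by $2^{jN}$, and the lower bound (8) is multiplied by at least $\gamma^{jN}$. For $r$ large in terms of $j$ and $\gamma$, the lemma thus holds for every good $x'$, with $W_x=\bigoplus_cw_cW_{x'}$.

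Below, $o(1)$ refers to $N\to\infty$. With probability $1-o(1)$ over $x''$, each of the $j$ color bits has a majority value with margin at least $N^{1/4}$. The majority color then carries a fraction $1-o(1)$ of $\sum_cw_c$, and it is uniformly distributed by symmetry.

For such $x''$ and good $x'$, the state $\omega_x$ has weight $1-o(1)$ on the sector of that color, and $S_2(\omega_x)\le S_2(\widehat W_{x'})+o(1)$. Average Lemma 5 over $x$. For some $\beta$ in the window and independent uniform strings $x,y$, we obtain

$$\mathbb E_x\big(1-\operatorname{tr}\omega_x^2\big)\le2/r+o(1),\qquad\mathbb E_{x,y}(\operatorname{tr}\omega_x\omega_y)^{1/2}\le2^{-j}+o(1).$$

The first bound and Eq. (2) give $\mathbb E_\psi\mu_l\ge l!(1-2l/r)-o(1)$.

To bound $\mathbb E_\psi\mu_l^2$, apply Eq. (1) to $R_x^lR_y^l$. Every cycle contributes a factor of modulus at most one. There are $(l!)^2$ permutations with no cycle that mixes $x$ and $y$. A mixed cycle contributes at most $(\operatorname{tr}\omega_x\omega_y)^{1/2}$ in modulus. This is immediate for a cycle of length two. For longer cycles it follows from Hölder's inequality and $\|\omega_x\omega_y\|^2\le\operatorname{tr}\omega_x\omega_y$.

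Thus $\mathbb E_\psi\mu_l^2\le(l!)^2+(2l)!\,2^{-j}+o(1)$, and

$$\mathbb E_\psi(\mu_l-l!)^2\le(2l)!\,2^{-j}+4l(l!)^2/r+o(1).$$

Choose first $j$, then $r$, and then $N$ large. ∎

## IV. Lower bounds on the post-measurement entropy

*Proof of Theorem 3(a).*—Fix $y$ and write $\sigma=\rho^B_y$. Iterating the hypothesis and projecting $A$ onto $y$ gives $P\sigma P\preceq\Lambda^{|P|}\sigma$ for every Pauli string $P$ on $B$ of weight $|P|$. Averaging over $P$ shows that $\sigma$ is invertible.

Let $\phi$ be an eigenvector of $\sigma$ with the largest eigenvalue $\lambda$. Then $\lambda P|\phi\rangle\langle\phi|P\preceq\Lambda^{|P|}\sigma$, so $\langle\phi|P\sigma^{-1}P|\phi\rangle\le\Lambda^{|P|}/\lambda$. Jensen's inequality gives

$$-\langle\phi|P(\ln\sigma)P|\phi\rangle\le|P|\ln\Lambda-\ln\lambda.$$

Choose $P$ at random, placing each of $X,Y,Z$ on each qubit with probability $c/2$, independently across qubits. Let $\xi=\mathbb E_P\,P|\phi\rangle\langle\phi|P$. On one qubit, this channel has minimum output entropy $h(c)$, the binary entropy. Minimum output entropy is additive for unital qubit channels [18], so $S(\xi)\ge|B|h(c)$. Nonnegativity of relative entropy now gives

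$$|B|h(c)\le S(\xi)\le-\operatorname{tr}\xi\ln\sigma\le\tfrac32c|B|\ln\Lambda-\ln\lambda.$$

Since $\frac32\ln\Lambda=\ln\frac{1-c}{c}$, this says that $\lambda\le(1-c)^{|B|}$. The first bound follows.

For the second bound, write each factor of $M_x$ as $\gamma I+2(1-\gamma)|x_i\rangle\langle x_i|$ and expand the product. Let $D\subseteq A$ be the set of qubits on which the identity is chosen. Then $\omega_x$ is a mixture over $D$ of states of norm at most $(1-c)^{|B|+|D|}$.

Adding a qubit to $D$ multiplies its weight by at least $\gamma/(2-2\gamma)$. Conditioned on the other choices, each qubit therefore lies in $D$ with probability at least $\gamma/2$. Hence

$$\operatorname{tr}\omega_x^2\le\|\omega_x\|\le(1-c)^{|B|}(1-c\gamma/2)^{|A|}.\qquad∎$$

*Proof of Theorem 3(b).*—Write $H=H_B+V$, where $V$ collects the terms that touch $A$, so that $\|V\|\le J|A|$. Then $\operatorname{tr}e^{-\beta H}\le2^{|A|}e^{\beta J|A|}\operatorname{tr}_Be^{-\beta H_B}$.

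For a unit vector $y$, Jensen's inequality in an eigenbasis of $H_B$ gives $\operatorname{tr}\langle y|e^{-\beta H}|y\rangle\ge e^{-\beta J|A|}\operatorname{tr}_Be^{-\beta H_B}$. Therefore $\operatorname{tr}\langle y|\rho|y\rangle\ge2^{-|A|}e^{-2\beta J|A|}$. The claim follows because $\|\langle y|\rho|y\rangle\|\le\|\rho\|$. ∎
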